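# EXPONENTIALLY LONG TRAJECTORIES OF DUAL BARRIER-PROJECTION METHODS IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The continuous dual barrier-projection methods of Evtushenko and Zhadan are considered for linear programs with $m$ variables and $n$ inequalities whose slack vectors form a section of the unit simplex through its center. For $m\ge3$ and $n\ge2m$, nondegenerate problems are constructed in which the slack trajectory issuing from the center has length at least a constant times $\lfloor n/m\rfloor^{\lfloor (m+1)/4\rfloor/2}$. The construction applies to every space transformation that is the same in all components and satisfies the conditions of their local convergence theorem. For the method of their non-local analysis, whose trajectory is the entropic path, an upper estimate shows that the logarithm of the worst-case length has order $m\ln(n/m)$. Following this path to accuracy $\delta$ can require a number of polynomial arcs of bounded degree proportional to $\delta^{-2}$, already when $n=O(\ln(1/\delta))$. This count is optimal up to a factor $O(\ln n)$.

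## 1 INTRODUCTION

In [7], Evtushenko and Zhadan solve the dual linear programming problem by substituting $v=\varphi(w)$ for the slack variables and following a projected gradient flow in the new space. Their algorithms are numerical integration schemes for this flow. For the quadratic transformation and a constant sum of slacks, they prove that a relative entropy $F$ decreases exponentially along the trajectories. This estimate concerns the time needed for convergence. An integration scheme may choose its own time scale, however, so its work also depends on the shape of the curve. We ask how much the Lyapunov function can say about that shape. In particular, is a trajectory short if it starts at the center of the feasible set, where $F\le\ln n$?

The trajectory studied in Section 4 of [7] is also known as the entropic regularization path and as the Fisher–Rao gradient flow of a linear program. It is closely related to the Physarum dynamics. Estimates of its convergence are given in [12], [16], [17]. Its length in $w$-space is its Fisher–Rao length. For self-concordant barriers on bounded sets, Nesterov and Nemirovski [13] showed that the Riemannian length of the central path is controlled by the Riemannian distance, with a loss polynomial in the barrier parameter. Sharon and Kuhnle [15] compare the Fisher–Rao length of mixture geodesics with the distance and find ratios that grow like the square root of the logarithm of the dimension.

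The closest earlier examples concern other paths. Megiddo and Shub [11] obtain interior trajectories that visit all vertices of a Klee–Minty cube by starting near the boundary. Deza, Nematollahi and Terlaky [6] do the same for the central path with exponentially many redundant inequalities. Allamigeon, Benchimol, Gaubert and Joswig [1] construct logarithmic central paths of exponential total curvature, and [2] gives exponential iteration bounds for all self-concordant barriers. Mairal and Yu [9] construct Lasso paths with exponentially many segments.

These results do not settle our question. The entropy is not a self-concordant barrier, and many turns do not imply a large length. Moreover, an entropic path from the center makes only $O(\ln n)$ moves of any fixed size, so it cannot tour the vertices of a cube of fixed size. Our examples instead make $K$ oscillations of amplitude proportional to $K^{-1/2}$, with $K$ exponentially large. We know of no earlier superpolynomial lower bound for the length of this path from the center.

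Section 2 describes the methods and their trajectories. Section 3 gives upper estimates for the entropic path. In Section 4 we construct trajectories that pass near prescribed points. In Section 5 we prescribe exponentially many points with few inequalities and obtain the main result, Theorem 3. The lower bounds concern the trajectories and the schemes that follow them. They do not apply to algorithms that leave the trajectory, or to the exponential transformation, which gives affine scaling.

## 2 BASIC DEFINITIONS AND DESCRIPTION OF THE TRAJECTORIES

As in [7], superscripts denote components, $D(z)$ is the diagonal matrix with diagonal $z$, and $\beta$ is a vector of ones. Let $\Delta_n=\{v\in\mathbb R^n_+:\beta^\top v=1\}$. The norm $\|\cdot\|$ is Euclidean. We study the problem

$$\text{maximize } b^\top u\ \text{ subject to }\ u\in U=\{u\in\mathbb R^m:\ v(u)=c-A^\top u\ge0_n\}. \tag{2.1}$$

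We call it *centered* if

$$\operatorname{rank}A=m,\qquad b\ne0_m,\qquad A\beta=0_m,\qquad c=\beta/n .$$

The condition $A\beta=0_m$ is the normalization used in Section 4 of [7]. In a centered problem $U$ is compact, $v(U)\subset\Delta_n$, and $u=0_m$ is the analytic center of $U$. We write $f(u)=\max_{u'\in U}b^\top u'-b^\top u$.

We call a centered problem *generic* if all minors of order $m+1$ of $[A^\top\mid\beta]$ and all minors of order $m$ of $[A\mid b]$ are nonzero. Then every vertex of $U$ has exactly $m$ zero slacks, and every basic solution of $Ax=b$ has exactly $m$ nonzero components. Hence the primal and dual solutions are unique and nondegenerate, as the convergence theorems of [7] require.

A space transformation $v^i=\varphi(w^i)$ enters the methods through the function $\theta$ defined by $\theta(\varphi(s))=\varphi'(s)^2$ and the matrix $G(v)=D(\theta(v^1),\dots,\theta(v^n))$. We use the same transformation in all components and assume the following consequence of conditions $\mathbf C_1$, $\mathbf C_2$ of [7].

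- $\mathbf C$. *The function $\theta$ is continuously differentiable on $[0,1]$ and positive on $(0,1]$, with $\theta(0)=0$ and $\theta'(0)>0$.*

The quadratic transformation $v^i=(w^i)^2/4$ gives $\theta(s)=s$ and satisfies $\mathbf C$.

From a feasible start, both families of methods in [7] have the form

$$\frac{du}{dt}=\left(\sigma I_m+AG^{-1}(v(u))A^\top\right)^{-1}b,\qquad u(0)=0_m. \tag{2.2}$$

The value $\sigma=0$ gives the method of Section 3 of [7]. By the Sherman–Morrison–Woodbury formula, $\sigma=1$ gives system (2.11) of that paper. We allow any $\sigma\ge0$ and write $v(t)=v(u(t))$.

Choose $h$ with $h''=1/\theta$ on $(0,1]$. By $\mathbf C$, the ratio $\theta(s)/s$ lies between two positive constants. Therefore $h'(s)\to-\infty$ as $s\to0$, while $h$ extends continuously to $[0,1]$. We normalize $h(0)=0$. For a vector of any dimension put $H(v)=\sum_ih(v^i)$, and let $h'(v)$ have components $h'(v^i)$. Finally, put

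$$\Psi(u)=\frac\sigma2\|u\|^2+H(v(u)).$$

The following description is standard for Hessian gradient flows; see [3].

**Lemma 1.** *Let the problem be centered and let $\mathbf C$ hold. Then (2.2) has a unique solution for all $t\ge0$, and $u(t)$ minimizes $\Psi+tf$ on $U$. The function $f(u(t))$ decreases strictly and continuously to zero. For fixed $t$, the point $u(t)$ depends continuously on $(A,b,\sigma)$.*

**Proof.** The function $\Psi+tf$ is continuous and strictly convex on $U$. At a boundary point its derivative towards $0_m$ is $-\infty$. Its minimizer is therefore the unique interior solution of

$$\nabla\Psi(u)=\sigma u-Ah'(v(u))=tb. \tag{2.3}$$

Since $A\beta=0_m$, this solution is $0_m$ when $t=0$. The matrix $\nabla^2\Psi=\sigma I_m+AG^{-1}A^\top$ is positive definite. The implicit function theorem gives differentiability in $t$ and continuity in the data. Differentiating (2.3) gives (2.2), and integrating (2.2) gives (2.3). Finally, $b^\top\dot u>0$, and comparison with an optimal point shows that $tf(u(t))\le\max_U\Psi-\min_U\Psi$. $\square$

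In particular, $u(t)$ minimizes $\Psi$ on $\{u\in U:f(u)\le f(u(t))\}$. For $\sigma=0$, equation (2.3) also gives

$$\langle h'(v(t)),\,v(t')-v(t)\rangle=t\,b^\top(u(t')-u(t))\ge0,\qquad 0\le t<t', \tag{2.4}$$

with strict inequality when $t>0$.

## 3 UPPER ESTIMATES

In this section $\theta(s)=s$ and $\sigma=0$. We call the resulting trajectory the *entropic path*. Here $h(s)=s\ln s$, so that $-\ln n\le H\le0$ on $\Delta_n$, and $w^i=2\sqrt{v^i}$. The length in the transformed space is

$$\Lambda=\int_0^\infty\|\dot w(t)\|\,dt .$$

Any two feasible points can be joined by a feasible curve of length at most $\pi$ in this space. Indeed, along $(1-s)v+sv'$ the squared speed of $w$ is

$$\sum_i\frac{(v'^i-v^i)^2}{(1-s)v^i+sv'^i}\le\frac1s+\frac1{1-s},$$

and the square root of the right-hand side has integral $\pi$.

For $v,v'\in\Delta_n$ with $v>0_n$, the Cauchy–Schwarz and Jensen inequalities give

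$$\|v'-v\|_1^2\le\|w'-w\|^2\le4\sum_iv'^i\ln\frac{v'^i}{v^i}=4\left[H(v')-H(v)-\langle h'(v),v'-v\rangle\right]. \tag{3.1}$$

Together with (2.4), this yields

$$\|w(t')-w(t)\|^2\le4\left[H(v(t'))-H(v(t))\right],\qquad 0\le t<t'. \tag{3.2}$$

This is an instance of the Pythagorean inequality of Csiszár [5].

Let $\nu$ be the least integer such that $\nu-1$ closed intervals of unit length cover all the numbers $-\ln f(\bar u)$, where $\bar u$ runs over the non-optimal vertices of $U$. Thus $\nu$ does not exceed the number of vertices.

**Theorem 1.** *The entropic path of a centered problem has the following properties.*

1. *For all $0\le t_0<t_1<\dots<t_K$,*
$$\sum_{k=0}^{K-1}\|w(t_{k+1})-w(t_k)\|^2\le4\ln n. \tag{3.3}$$
2. *With $j_0=\lceil2\ln(4n\nu)\rceil$,*
$$\Lambda\le\sqrt{3\nu}\left(\sqrt{j_0\ln n}+5\right). \tag{3.4}$$

**Proof.** The first statement follows by summing (3.2).

For the second, note that $\|\dot w\|^2=\dot u^\top AD^{-1}(v)A^\top\dot u=b^\top\dot u$ and, by (2.3), $dH/dt=t\,b^\top\dot u$. In the variable $s=\ln t$ we obtain

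$$\left\|\frac{dw}{ds}\right\|^2=\frac{dH}{ds}. \tag{3.5}$$

Let $\rho(s)$ be the distance from $s$ to the union of the $\nu-1$ covering intervals. The set where $\rho>0$ has at most $\nu$ components. Fix one of them. For $s$ in this component and $t=e^s$, each vertex satisfies either $tf(\bar u)\le e^{-\rho(s)}$ or $tf(\bar u)\ge e^{\rho(s)}$. Call these vertices low and high, respectively. The division is the same throughout the component, and optimal vertices are low.

Let $H_*$ be the minimum of $H$ on the convex hull of the slack vectors of the low vertices. Lemma 1 gives

$$H(v(t))\le H_*+e^{-\rho(s)},\qquad tf(u(t))\le\ln n .$$

Write $v(t)=(1-\lambda)v'+\lambda v''$, where $v'$ and $v''$ are convex combinations of low and high slack vectors. If there are no high vertices, take $\lambda=0$. The second inequality gives $\lambda\le e^{-\rho(s)}\ln n$. Since $h(x+y)\ge h(x)+h(y)$, we have

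$$\begin{aligned}H(v(t))&\ge(1-\lambda)H(v')+\lambda H(v'')+h(\lambda)+h(1-\lambda)\\&\ge H_*-\lambda\ln n-2\sqrt\lambda .\end{aligned}$$

Here we used $-h(\lambda)-h(1-\lambda)\le\lambda(1-\ln\lambda)\le2\sqrt\lambda$. As $\lambda\le\sqrt\lambda$ and $(\ln n+2)\sqrt{\ln n}\le2n$, it follows that

$$|H(v(t))-H_*|\le2ne^{-\rho(s)/2}. \tag{3.6}$$

For $j\ge0$, let $I_j$ be the integral of $dH/ds$ over $\{s:j\le\rho(s)<j+1\}$. This set has measure at most $3\nu$. By (3.5) and the Cauchy–Schwarz inequality,

$$\Lambda\le\sqrt{3\nu}\,\sum_j\sqrt{I_j}.$$

Since $\sum_jI_j\le\ln n$, the terms with $j<j_0$ add up to at most $\sqrt{j_0\ln n}$. For $j\ge1$, the set $\{\rho\ge j\}$ consists of at most $\nu$ intervals. Hence (3.6) and the monotonicity of $H(v(t))$ give $I_j\le4n\nu e^{-j/2}$. The remaining terms therefore add up to at most $\sum_{i\ge0}e^{-i/4}<5$. $\square$

Suppose that the optimal slack vector $v_*$ is unique. The Lyapunov function of [7] is $F(u)=\sum_iv_*^i\ln(v_*^i/v^i(u))$, and $F(0_m)=H(v_*)-H(c)$. Since $H(v(t))\le H(v_*)$, the right-hand side of (3.3) can be replaced by $4F(0_m)$. Thus the Lyapunov function bounds the sum of the squared displacements. We shall see that no smaller power admits a bound polynomial in $n$.

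## 4 TRAJECTORIES THROUGH PRESCRIBED POINTS

We return to an arbitrary transformation satisfying $\mathbf C$. Because $h$ is continuous at zero, an inequality multiplied by a small factor contributes little to $H$, although it still restricts the feasible set. We use such inequalities to steer the first $d$ slacks.

Let $\omega=(q,z,\zeta)\in\mathbb R^d\times\mathbb R\times\mathbb R^{m-d}$, and let $g:\mathbb R^{m+1}\to\mathbb R^{n-d}$ be linear. Define

$$\Omega=\{\omega:\ q\ge0,\ g(\omega)\ge0\},$$

$$Q(\bar z)=\{q\in\Delta_d:\ (q,z,\zeta)\in\Omega\text{ for some }z\le\bar z\text{ and some }\zeta\}.$$

We impose two conditions.

- $\mathbf R_1$. *There is a point $\omega^\circ=(0,1,\zeta^\circ)$ with $g(\omega^\circ)>0$.*
- $\mathbf R_2$. *If $\omega\in\Omega$, $q=0$ and $z\le0$, then $\omega=0$.*

**Lemma 2.** *Let $\mathbf C$, $\mathbf R_1$, $\mathbf R_2$ hold, and let $n\ge m+2$. Suppose that $z_0>\dots>z_{K-1}>0$ and that $q_k$ minimizes $H$ on $Q(z_k)$. Then for every $\varepsilon>0$ there are a generic centered problem with rational data, $m$ variables and $n$ inequalities, and times $0<t_0<\dots<t_{K-1}$, such that*

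$$\|v(t_k)-(q_k,0_{n-d})\|_1<\varepsilon,\qquad0\le k<K, \tag{4.1}$$

*both for $\sigma=0$ and for $\sigma=1$.*

**Proof.** Put $\omega_\tau=(\beta,0,0)+\omega^\circ/\tau$. By $\mathbf R_1$, all components of $g(\omega_\tau)$ tend to $+\infty$ as $\tau\downarrow0$. For small $\tau$ define

$$S_\tau\omega=\left(q,\ D^{-1}(g(\omega_\tau))\,g(\omega)\right)\in\mathbb R^n .$$

Then $S_\tau\omega_\tau=\beta$, and $S_\tau\omega\ge0$ if and only if $\omega\in\Omega$. The map $S_\tau$ is injective: if $S_\tau\omega=0$, then $\mathbf R_2$ applies to $\omega$ or to $-\omega$.

Take for the rows of $A$ a basis of the $m$-dimensional space $\operatorname{Im}S_\tau\cap\beta^\perp$, and put $c=\beta/n$. Then $v(U)=\Delta_n\cap\operatorname{Im}S_\tau$. The $z$-coordinate of $S_\tau^{-1}v(u)$ has the form $1/(n\tau)-b^\top u$. This defines $b$, and (2.1) becomes the problem of minimizing $z$.

Choose $\bar\omega_k\in\Omega$ with first block $q_k$ and with $z\le z_k$. Since $\beta^\top S_\tau\bar\omega_k\ge1$ and $z_k>0$, the vector

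$$\bar v_k=S_\tau\bar\omega_k/(\beta^\top S_\tau\bar\omega_k)$$

is feasible and has $z\le z_k$. It tends to $(q_k,0)$ as $\tau\downarrow0$. For small $\tau$, each level $z_k+\tau$ thus lies strictly between the optimal value of $z$ and its initial value $1/(n\tau)$. In particular, $b\ne0$. By Lemma 1, the trajectory with $\sigma=0$ reaches these levels at times $0<t_0<\dots<t_{K-1}$, and

$$H(v(t_k))\le H(\bar v_k). \tag{4.2}$$

For $\tau\le1$, the points $S_\tau^{-1}v(t_k)$ lie in the fixed polyhedron

$$\{\omega\in\Omega:\ \beta^\top q\le1,\ z\le z_0+1\}.$$

Its recession cone is trivial by $\mathbf R_2$, so it is compact. Hence the last $n-d$ components of $v(t_k)$ tend to zero, and every limit point of $v(t_k)$ has the form $(q,0)$ with $q\in Q(z_k)$. By (4.2), $H(q)\le H(q_k)$. Since $Q(z_k)$ is convex and $H$ is strictly convex, $q=q_k$. This proves (4.1) for $\sigma=0$ and small $\tau$.

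Fix such a $\tau$ and the times $t_k$. By Lemma 1, the strict inequalities (4.1) survive small changes of $(A,b,\sigma)$ that keep $A\beta=0$. Since $n\ge m+2$, any $m+1$ columns of $A$ can be prescribed freely under this constraint. Each minor in the definition of genericity is therefore a nonzero polynomial on the space of data. Consequently we can choose generic rational $(A,b)$ and an integer $L$ such that (4.1) holds for $\sigma=0$ and for $\sigma=L^{-2}$.

Finally, replace $(A,b)$ by $(LA,Lb)$. The substitution $u\mapsto u/L$ in Lemma 1 shows that the new slack trajectories with $\sigma=0$ and $\sigma=1$ coincide with the old ones with $\sigma=0$ and $\sigma=L^{-2}$. $\square$

As a first application we prove a converse of (2.4). If small additional slacks are allowed, that inequality is the only restriction on the successive points of a trajectory.

**Theorem 2.** *Let $\mathbf C$ hold, let $K\ge2$, and let $q_0,\dots,q_{K-1}$ be positive vectors in $\Delta_d$ such that*

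$$\langle h'(q_l),q_k-q_l\rangle>0\quad\text{for all } l<k. \tag{4.3}$$

*Then the conclusion of Lemma 2 holds with $m=d$ and $n=d+K$.*

**Proof.** Let $\kappa>0$ be the least of the numbers in (4.3). For $M>1$ put $z_k=M^{-k}$ and

$$g^l(q,z)=\langle h'(q_l),\,q-(\beta^\top q)q_l\rangle+\kappa\,(M^lz-\beta^\top q),\qquad 0\le l<K.$$

Conditions $\mathbf R_1$ and $\mathbf R_2$ hold because $g^l(0,z)=\kappa M^lz$. Every $q\in Q(z_k)$ satisfies $\langle h'(q_k),q-q_k\rangle\ge0$, and hence $H(q)\ge H(q_k)$. Moreover,

$$g^l(q_k,z_k)=\langle h'(q_l),q_k-q_l\rangle+\kappa(M^{l-k}-1).$$

This is nonnegative for $l\le k$, and also for $l>k$ if $M$ is large. Thus $q_k\in Q(z_k)$, and Lemma 2 applies. $\square$

**Corollary 1.** *Let $\mathbf C$ hold. There is a square in the plane such that, for every $\varepsilon>0$, some generic centered problem with $m=4$ has a curve $(v^1(t),v^2(t))$ passing within $\varepsilon$ of every point of the square. This holds for $\sigma=0$ and $\sigma=1$, with $n$ depending on $\varepsilon$.*

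**Proof.** Near a positive point $\bar q\in\Delta_4$ with $\bar q^3\ne\bar q^4$, the functions $q^1,q^2,H$ are continuously differentiable coordinates. Let $\Gamma:[0,1]\to[0,1]^2$ be Hilbert's curve, which is surjective and Hölder continuous with exponent $1/2$ (see [14]). For small $\kappa>0$, let $q(s)$ have coordinates $(\bar q^1,\bar q^2)+\kappa\Gamma(s)$ and $H(\bar q)+\kappa s$. For $s<s'$, Taylor's formula gives

$$\langle h'(q(s)),q(s')-q(s)\rangle\ge\kappa(s'-s)-C_1\|q(s')-q(s)\|^2\ge(\kappa-C_2\kappa^2)(s'-s),$$

where $C_1,C_2$ do not depend on $\kappa$. Fix a small $\kappa<1/C_2$ and apply Theorem 2 to a sufficiently fine sample of this curve. $\square$

## 5 EXPONENTIAL LOWER ESTIMATES

Theorem 2 spends one inequality on each prescribed point. For a zigzag, logarithmically many inequalities suffice. Our construction uses a single copy of a system to describe several transformed copies of it. This idea comes from the polyhedral approximations of Ben-Tal and Nemirovski [4] and the reflection relations of Kaibel and Pashkovich [8]. Here the reflections are replaced by a shift combined with a large dilation.

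Let $\xi=(x,y,p,z)\in\mathbb R^4$. Given numbers $1=M_0<M_1<\dots<M_{N-1}$, define for $0\le k<N$

$$\ell_k(\xi)=y+(-1)^kp-(4k+1)x+M_kz,$$

$$E_k=\{\xi:\ x=1,\ \ y+(-1)^kp=4k,\ \ |p|\le1,\ \ z=1/M_k\}.$$

The form $\ell_k$ vanishes on the segment $E_k$. Put $\xi^\circ=(0,0,0,1)$.

**Lemma 3.** *Let $r\ge2$ and $J\ge1$ be integers, and let $N=r^J$. There are numbers $M_k$ as above and a linear map $g:\mathbb R^4\times\mathbb R^{4(J-1)}\to\mathbb R^{r(4J-3)}$ with the following properties.*

1. *If $g(\xi,\zeta)\ge0$, then $\ell_k(\xi)\ge0$ for all $k$.*
2. *For every $k$ and every $\xi\in E_k$, there is $\zeta$ with $g(\xi,\zeta)\ge0$.*
3. *There is $\zeta^\circ$ with $g(\xi^\circ,\zeta^\circ)>0$.*
4. *If $g(0,\zeta)\ge0$, then $\zeta=0$.*

**Proof.** For $J=1$ take $M_k=7^k$ and $g=(\ell_0,\dots,\ell_{r-1})$. Only property 2 needs checking. If $\xi\in E_k$ and $l\ne k$, then

$$\ell_l(\xi)\ge4(k-l)-3+7^{l-k}\ge0 .$$

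Suppose that $g$ and $M_0,\dots,M_{N-1}$ have been constructed for $J$. The forms

$$\psi_1=y-(4N-1)x,\qquad\psi_2=x+p,\qquad\psi_3=x-p,\qquad\psi_4=z$$

are linearly independent, and

$$\ell_k=\psi_1+(4N-4k-2)x+(-1)^kp+M_k\psi_4 .$$

Since $4N-4k-2\ge2$, all four coefficients of each $\ell_k$ in this basis are positive. For small $\kappa>0$ the same is true in the basis $\phi_i=\psi_i+\kappa(\psi_1+\dots+\psi_4)$. Put

$$C_0=\{\xi:\psi_i(\xi)\ge0,\ 1\le i\le4\},\qquad C_+=\{\xi:\phi_i(\xi)\ge0,\ 1\le i\le4\}.$$

Then

$$C_0\setminus\{0\}\subset\operatorname{int}C_+,\qquad \ell_k>0\ \text{ on } C_+\setminus\{0\}\quad(0\le k<N). \tag{5.1}$$

Let $\lambda>M_{N-1}$ be a large number, to be fixed below. Define

$$T\xi=\left(x,\ y-4Nx,\ (-1)^Np,\ \lambda^2z\right),\qquad M_{iN+k}=\lambda^{2i}M_k$$

for $0\le i<r$ and $0\le k<N$. The extended sequence is increasing, and

$$\ell_{iN+k}(\xi)=\ell_k(T^i\xi),\qquad T^iE_{iN+k}=E_k. \tag{5.2}$$

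The new system, with auxiliary variables $(\xi',\zeta')$, is

$$g(\xi',\zeta')\ge0,\qquad\lambda^{-i}T^i\xi-\xi'\in C_+\quad(0\le i<r). \tag{5.3}$$

It has four more variables and $4r$ more inequalities than the old one. We verify the four properties in order.

By (5.1) and (5.2), every solution of (5.3) satisfies

$$\lambda^{-i}\ell_{iN+k}(\xi)=\ell_k(\lambda^{-i}T^i\xi)\ge\ell_k(\xi')\ge0 .$$

This is property 1.

Let $\xi\in E_{jN+k}$. Put $\bar\xi=T^j\xi=(1,\bar y,\bar p,1/M_k)\in E_k$ and $\xi'=\lambda^{-j}\bar\xi$. By induction and homogeneity, $g(\xi',\zeta')\ge0$ for some $\zeta'$. The inclusion with $i=j$ in (5.3) is trivial. The other inclusions, after multiplication by positive factors, require vectors of one of the forms

$$\lambda^{-2l}T^l\bar\xi-\lambda^{-l}\bar\xi,\qquad T^{-l}\bar\xi-\lambda^{-l}\bar\xi\qquad(1\le l<r)$$

to belong to $C_+$. The first corresponds to $i=j+l$ and the second to $i=j-l$. As $\lambda\to\infty$, these vectors converge, uniformly in $\bar\xi\in E_k$, to

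$$(0,0,0,1/M_k),\qquad\left(1,\ \bar y+4lN,\ (-1)^{lN}\bar p,\ 0\right),$$

respectively. Since $\bar y\ge-1$ and $|\bar p|\le1$, all the limits lie in a compact subset of $C_0\setminus\{0\}$. By (5.1), one sufficiently large $\lambda$ gives all the inclusions. This proves property 2.

For $\xi=\xi^\circ$ take $(\xi',\zeta')=(\xi^\circ,\zeta^\circ)/2$. Then $\lambda^{-i}T^i\xi-\xi'=(\lambda^i-1/2)\xi^\circ\in\operatorname{int}C_+$, which proves property 3.

If $\xi=0$, then $-\xi'\in C_+$ and $\ell_0(\xi')\ge0$. By (5.1), $\xi'=0$, and by induction $\zeta'=0$. This proves property 4. $\square$

We shall steer three slacks. For $q\in\mathbb R^3$ put

$$Y=\frac{q^1+q^2-2q^3}{6},\qquad P=\frac{q^1-q^2}{2}.$$

On $\Delta_3$ we have $q=(\frac13+Y+P,\ \frac13+Y-P,\ \frac13-2Y)$. Let $\chi\ge1$ be the ratio of the largest and smallest values of $\theta$ on $[1/6,1/2]$.

**Lemma 4.** *Let $\mathbf C$ hold, $1/24\le\eta\le1/12$ and $0<\mu\le1/(12\chi)$. The minimizer of $H$ on $\{q\in\Delta_3:Y+(-1)^k\mu P\ge\eta\}$ satisfies*

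$$Y+(-1)^k\mu P=\eta,\qquad\frac{\mu}{16\chi}\le(-1)^kP\le\frac{\chi\mu}{4}.$$

**Proof.** By interchanging $q^1$ and $q^2$ we may assume that $k$ is even. The minimizer of $H$ on $\Delta_3$ is the center, which violates the constraint. By strict convexity, the constrained minimizer lies on the line $Y=\eta-\mu P$. Along this line,

$$\frac{dH}{dP}=\left[h'(q^1)-h'(q^2)\right]-\mu\left[h'(q^1)+h'(q^2)-2h'(q^3)\right].$$

For $0\le P\le1/48$ we have $1/6\le q^3\le q^2\le q^1\le1/2$ and $1/8\le6Y\le1/2$. Let $h_0$ be the minimum of $h''$ on $[1/6,1/2]$, so that its maximum there is $\chi h_0$. Then

$$h_0\left(2P-\frac{\chi\mu}2\right)\le\frac{dH}{dP}\le h_0\left(2\chi P-\frac\mu8\right).$$

Since $\chi\mu/4\le1/48$, the derivative vanishes between $\mu/(16\chi)$ and $\chi\mu/4$. By convexity, its zero is the minimizer. $\square$

Put

$$a=\frac1{100\chi^2},\qquad N(m,n)=\lfloor n/m\rfloor^{\lfloor(m+1)/4\rfloor}.$$

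For the quadratic transformation, $a=1/900$.

**Theorem 3.** *Let $\mathbf C$ hold, $m\ge3$, $n\ge2m$, and let $K$ be an integer with $2\le K\le N(m,n)$. There are a generic centered problem with rational data, $m$ variables and $n$ inequalities, and times $0<t_0<\dots<t_{K-1}$, such that*

$$(-1)^k\left(v^1(t_k)-v^2(t_k)\right)>\frac a{\sqrt K},\qquad0\le k<K, \tag{5.4}$$

*both for $\sigma=0$ and for $\sigma=1$. In particular, both slack trajectories have length at least $a\sqrt K$ in the norm $\|\cdot\|_1$.*

**Proof.** Take the system of Lemma 3 with $r=\lfloor n/m\rfloor$ and $J=\lfloor(m+1)/4\rfloor$. Put $\mu=1/(12\chi\sqrt K)$ and express the first three components of $\xi$ as linear functions of $q\in\mathbb R^3$:

$$x=\beta^\top q,\qquad y=96KY-4Kx,\qquad p=96K\mu P .$$

To obtain the required dimensions, add $m+1-4J$ auxiliary variables $\zeta^j$, each with the two inequalities $z\pm\zeta^j\ge0$. There are now $m+1$ variables, and the number of inequalities is

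$$r(4J-3)+2(m+1-4J)\le r(m-2)\le n-4 .$$

Repeat one inequality until there are exactly $n-3$. We apply Lemma 2 to this system with $d=3$.

Condition $\mathbf R_1$ follows from property 3 of Lemma 3, with the added variables set to zero. If $\omega\in\Omega$ and $q=0$, then $z=\ell_0(\xi)\ge0$. If also $z\le0$, then $\xi=0$, and property 4 and the added inequalities give $\omega=0$. Thus $\mathbf R_2$ holds.

For $0\le k<K$ put $z_k=1/M_k$ and $\eta_k=(1+k/K)/24$. On $\Delta_3$,

$$y+(-1)^kp-4k=96K\left(Y+(-1)^k\mu P-\eta_k\right). \tag{5.5}$$

By property 1, this expression is nonnegative on $Q(z_k)$. Let $q_k$ minimize $H$ on the whole part of $\Delta_3$ where it is nonnegative. By Lemma 4, expression (5.5) vanishes at $q_k$, and at this point

$$|p|\le24K\chi\mu^2=\frac1{6\chi}\le1 .$$

The vector $\xi$ corresponding to $(q_k,z_k)$ therefore belongs to $E_k$. By property 2, $q_k\in Q(z_k)$. Hence $q_k$ minimizes $H$ on $Q(z_k)$. Lemma 4 also gives

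$$(-1)^k(q_k^1-q_k^2)\ge\frac\mu{8\chi}=\frac1{96\chi^2\sqrt K}>\frac a{\sqrt K}.$$

Lemma 2 with a sufficiently small $\varepsilon$ now yields (5.4). Consequently $\|v(t_{k+1})-v(t_k)\|_1>2a/\sqrt K$, and the length is at least $2a(K-1)/\sqrt K\ge a\sqrt K$. $\square$

For the entropic path, (3.1) and (5.4) give

$$\sum_{k=0}^{K-2}\|w(t_{k+1})-w(t_k)\|^\alpha\ge\tfrac12(2a)^\alpha K^{1-\alpha/2}.$$

With $n=2m$ and $K=N(m,n)$, this grows exponentially in $n$ for every fixed $0<\alpha<2$. The exponent 2 in (3.3) is therefore the smallest for which a polynomial bound holds.

Let $\Lambda(m,n)$ be the supremum of the length $\Lambda$ of the entropic path over all centered problems with $m$ variables and $n$ inequalities.

**Corollary 2.** *There is an absolute constant $C$ such that, for $m\ge3$ and $n\ge2m$,*

$$\frac1{900}\left\lfloor\frac nm\right\rfloor^{\frac12\lfloor\frac{m+1}4\rfloor}\le\Lambda(m,n)\le C\sqrt m\,(\ln n)\binom n{\lfloor m/2\rfloor}^{1/2}.$$

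*Hence $\ln\Lambda(m,n)=\Theta(m\ln(n/m))$ as $n\to\infty$, uniformly in $3\le m\le n/2$. The quantity $\Lambda(3,n)$ lies between constant multiples of $\sqrt n$ and $\sqrt n\ln n$.*

**Proof.** The lower bound follows from Theorem 3 and (3.1). By McMullen's upper bound theorem [10], an $m$-dimensional polytope with at most $n$ facets has at most $2\binom n{\lfloor m/2\rfloor}$ vertices. Substitution in (3.4) gives the upper bound. The logarithmic estimate follows from $\binom n{\lfloor m/2\rfloor}\le(2en/m)^{m/2}$. $\square$

We turn to numerical integration. Call a curve $\tilde v(t)$ a *$\delta$-approximation of degree $d$ with $R$ steps* if $\|\tilde v(t)-v(t)\|_1\le\delta$ for all $t\ge0$, and $[0,\infty)$ can be divided into $R$ intervals on each of which $\tilde v$ is a polynomial of degree at most $d$ in some monotone function of $t$. The definition permits arbitrary step sizes and arbitrary changes of the time scale.

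**Corollary 3.** *The entropic path of every centered problem has a $\delta$-approximation of degree zero with at most $1+4\delta^{-2}\ln n$ steps. For every $0<\delta\le1/1800$, there is a generic centered problem with $n=2m=O(\ln(1/\delta))$ for which every $\delta$-approximation of degree $d$ of the entropic path has at least*

$$\frac{\lfloor(900\delta)^{-2}\rfloor}{d+1}$$

*steps.*

**Proof.** For the first statement, begin a new step whenever $H$ has increased by $\delta^2/4$, and use (3.1) and (3.2).

For the second, apply Theorem 3 with $K=\lfloor(900\delta)^{-2}\rfloor$, $m=4\lceil\log_2K\rceil-1$ and $n=2m$. Since $a/\sqrt K\ge\delta$, the function $\tilde v^1-\tilde v^2$ has strictly alternating signs at the times $t_k$. A nonzero polynomial of degree at most $d$ has at most $d$ roots, so one step contains at most $d+1$ of these times. $\square$

The zigzag also appears in the discrete method (3.9), (4.11) of [7]. That method is Euler's scheme with step $\gamma$ for a positive, locally Lipschitz multiple of the vector field (2.2), with $\theta(s)=s$ and $\sigma=0$. Euler's scheme converges on the compact interior arc ending at $u(t_{K-1})$. Hence, on the problems of Theorem 3, for every sufficiently small $\gamma$ there are $K$ iterates, in increasing order, that satisfy (5.4).

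Large coefficients are unavoidable in these examples. For rational data, Cramer's rule bounds $\nu$ by a polynomial in the bit size, and then (3.4) does the same for $\Lambda$. The length of the entropic path from the center is thus polynomial in the bit size, but can be exponential in the dimension. We have not determined the constant in the exponent: for fixed $m$, Corollary 2 places the power of $n$ between approximately $m/8$ and $m/4$, and the two powers agree when $m=3$.
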